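# The Distribution-free Sample Complexity of Nuclear Norm Minimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many entries the standard, unweighted nuclear norm estimator needs to predict an $n\times n$ matrix of rank $r$ with bounded entries when the sampling distribution is arbitrary. Predictions are clipped to the range of the entries and evaluated in square loss. The best known bound, $r^{1/2}n^{3/2}$, is tight for the nuclear norm ball. We show that it is not tight for the estimator. (1) Without noise, $O(r^{2/3}n^{4/3})$ samples suffice for any fixed accuracy. For $2\le r\le n/\log^4n$ and small fixed accuracy this order is also necessary, whichever minimiser is selected. (2) For centred noise bounded by $\sigma\le1$, the threshold becomes $r^{2/3}n^{4/3}+\sigma r^{1/2}n^{3/2}$. For $2\le r\le n^{1/5}$ and all sample sizes between this threshold and $n^2$, we find the worst-case risk of optimally tuned SoftImpute up to logarithmic factors. (3) With general side information of dimension $d$, order $r^{1/2}d^{3/2}$ samples are necessary even without noise. Thus noiseless matrix completion and its inductive version have different exponents for this estimator.

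## 1 Introduction

In matrix completion (MC) we observe $N$ entries $y_1,\dots,y_N$ of an unknown low-rank matrix $G$, at positions $\xi_1,\dots,\xi_N$, and wish to predict the others. The basic method for noiseless data is *nuclear norm minimisation* [1]:
$$\min_Z\ \|Z\|_*\quad\text{subject to}\quad Z_{\xi_o}=y_o\quad\forall o\le N.\tag{1}$$
For noisy data one uses the SoftImpute objective [2]:
$$\min_Z\ \frac12\sum_{o=1}^N(Z_{\xi_o}-y_o)^2+\lambda\|Z\|_*.\tag{2}$$
In *inductive* matrix completion (IMC), feature matrices $X,Y$ with $d$ columns are given. The predictor is $XMY^\top$ and the nuclear norm is applied to $M$.

We study these estimators in the *distribution-free* setting: positions are drawn from an arbitrary unknown distribution, which is also used to measure the error. Shamir and Shalev-Shwartz [3] proved that $O(r^{1/2}n^{3/2})$ samples suffice for MC. Hazan, Kale and Shalev-Shwartz [4] showed that this exponent is optimal for learning the nuclear norm ball. Ledent, Alves, Lei and Kloft [5] obtained the analogous bound $\widetilde O(r^{1/2}d^{3/2})$ for IMC. These results suggest that the exponent is $3/2$ in both problems.

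However, they use only one property of the estimator: it lies in a ball of radius $n\sqrt r$. That ball does contain bad interpolants. If all observations fall in $\sqrt{rn}$ rows, filling the unobserved entries with zeros gives one. But (1) returns an interpolant of *smallest* norm, so the capacity of the ball leaves the behaviour of (1) undetermined. We show that minimality improves the exponent in MC, and that it does not in IMC.

Our contributions are as follows. The precise ranges of the parameters are given in Section 3.

1. We prove that every solution of (1), once clipped, generalises from $O(r^{2/3}n^{4/3})$ noiseless samples under every distribution. There is no logarithmic factor.
2. We construct instances, already in rank two, on which every solution of (1) needs that many samples.
3. We determine the worst-case risk of (2) as a function of $n,r,N$ and the noise level, up to logarithmic factors. The lower bound holds for all $\lambda$ simultaneously, so it covers cross-validation and oracle tuning.
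4. We show that the $d^{3/2}$ bound of [5] is attained by the inductive estimator without any noise.

Section 2 discusses earlier work and Section 3 states the results. The proofs are completed in the supplementary material.

## 2 Related work

*Restricted sampling.* Exact recovery by (1) is well understood for uniform sampling and incoherent matrices; see [1, 6] and the recent work [7]. Rates for noisy data are known when the sampling probabilities are comparable to uniform ones [8]. These results do not apply to arbitrary distributions.

*Arbitrary sampling.* The closest works are [3, 4, 5], discussed above, and that of Salakhutdinov and Srebro [9]. The latter gave an example with two diagonal blocks. A norm budget that suffices for the large block allows a block of side $n^{2/3}$ to be fitted arbitrarily, so the exponent $4/3$ appears there as a lower bound. Without noise, however, problem (1) decouples over such blocks. Our lower bound needs a different mechanism, and we know of no earlier upper bound below $n^{3/2}$.

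*Other regularisers.* The max norm [10], the smoothed weighted trace norm [11] and its inductive analogue [5] have nearly linear sample complexity. Our lower bounds concern the unweighted estimators (1) and (2). They measure what is lost by not making these modifications.

Table 1: Sample sizes for the unweighted nuclear norm under arbitrary sampling. Logarithmic factors are omitted (in the second row, also in the accuracy).

| Setting | Earlier upper bound | Our upper bound | Our lower bound |
|---|---|---|---|
| MC, no noise | $r^{1/2}n^{3/2}$ [3] | $r^{2/3}n^{4/3}$ | $r^{2/3}n^{4/3}$ |
| MC, noise $\sigma$ | $r^{1/2}n^{3/2}$ [3] | $r^{2/3}n^{4/3}+\sigma r^{1/2}n^{3/2}$ | the same |
| IMC, no noise | $r^{1/2}d^{3/2}$ [5] | – | $r^{1/2}d^{3/2}$ |

Several of our tools are borrowed. The split of the noise by multiplicity in Lemma A.1 follows [3], and the use of Grothendieck's inequality in Lemma A.2 follows [10]. The product of a diagonal bound and a trace bound in that lemma also governs the online regret bounds of [4].

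## 3 Main results

**Notation:** An *instance* with parameters $(n,r,\sigma)$, where $1\le r\le n$ and $0\le\sigma\le1$, consists of:

- a matrix $G\in[-1,1]^{n\times n}$ of rank at most $r$;
- a distribution $p$ on its entries;
- for each entry, a centred noise distribution on $[-\sigma,\sigma]$.

We observe $N\ge3$ i.i.d. pairs $(\xi_o,y_o)$ with $\xi_o\sim p$ and $y_o=G_{\xi_o}+\zeta_o$. Let $H=(h_{ij})$ count the observations of each entry. Let $\bar Y=(\bar y_{ij})$ contain their averages, with $\bar y_{ij}=G_{ij}$ if $h_{ij}=0$. For $\lambda\ge0$, let $\mathcal S_\lambda$ be the set of minimisers of
$$F(Z)=\|Z\|_*+\sum_{i,j}\phi_{ij}(Z_{ij}),\qquad\phi_{ij}(t)=\frac{h_{ij}(t-\bar y_{ij})^2}{2\lambda}.\tag{3}$$
We use the conventions $0/0=0$ and $x/0=\infty$ for $x>0$, so that (3) covers both (1) and (2).

Let $\Phi$ denote clipping to $[-1,1]$. The risk is
$$R(Z)=\sum_{i,j}p_{ij}\big(\Phi(Z_{ij})-G_{ij}\big)^2.$$
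Clipping can only reduce the error, so our lower bounds also hold without it.

We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_{(j)}$ for the sum of the $j$ largest singular values, and $\circ$ for the entrywise product. The letters $c,C,n_0$ denote positive universal constants, which may change between occurrences. Finally,
$$\Psi_0=r^{2/3}n^{4/3},\qquad\Psi_1=r^{1/2}n^{3/2},\qquad\Psi=\Psi_0+\sigma\Psi_1.$$

### 3.1 Distribution-free guarantees without noise

**Theorem 3.1.** *Let $\sigma=0$.*

*(a) For every instance, with probability at least $1-4e^{-n/2}$, every $Z\in\mathcal S_0$ satisfies*
$$R(Z)\le C\min\left\{\sqrt{\frac{\Psi_0}N},\ \frac{\Psi_0\log^3N}N\right\}.$$

*(b) Let $n\ge n_0$, $2\le r\le n/\log^4n$ and $\Psi_0\le N\le n^2$. There is an instance such that, with probability at least $1-1/n$, every $Z\in\mathcal S_0$ satisfies $R(Z)\ge c\Psi_0/N$.*

In this range of $r$, the sample size beyond which (1) guarantees a small fixed risk is therefore $\Theta(r^{2/3}n^{4/3})$.

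The upper bound starts from the classical identity
$$\|Z\|_*=\min_{Z=UV^\top}\tfrac12\big(\|U\|_{\rm Fr}^2+\|V\|_{\rm Fr}^2\big).\tag{4}$$
The singular value decomposition gives a *balanced* factorisation, meaning one with $\|U\|_{\rm Fr}^2=\|V\|_{\rm Fr}^2=\|Z\|_*$. We denote the rows of $U,V$ by $u_i,v_j$. The key fact is that a minimiser cannot concentrate its norm on a few rows.

**Lemma 3.2.** *Let $\lambda\ge0$ and let $Z=UV^\top\in\mathcal S_\lambda$ be balanced. For every set $S$ of rows,*
$$\sum_{i\in S}\|u_i\|^2\le2\sqrt{rn|S|}+2\sigma|S|\sqrt n.$$
*The same holds for the vectors $v_j$ and sets of columns.*

*Proof.* Obtain $Z'$ from $Z$ by replacing the rows in $S$ with those of $\bar Y$. No term $\phi_{ij}$ increases, so $\|Z\|_*\le\|Z'\|_*$. Applying (4) to the rows outside $S$ gives
$$\|Z'\|_*\le\|Z\|_*-\tfrac12\sum_{i\in S}\|u_i\|^2+\|G_S\|_*+\|(\bar Y-G)_S\|_*.$$
Here $\|G_S\|_*\le\sqrt r\|G_S\|_{\rm Fr}\le\sqrt{rn|S|}$. The last term is at most the sum of the norms of its rows, hence at most $\sigma|S|\sqrt n$. Transposing gives the statement for columns. $\square$

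**Remark on the proof technique:** Take $\sigma=0$ and set aside the $k$ rows and $k$ columns with the longest factors. They contain at most $2kn$ entries, which we treat as free parameters. By Lemma 3.2, all other factors have squared norm $O(\sqrt{rn/k})$. The complexity of the remaining matrix is the product of this bound and the total norm $n\sqrt r$. Balancing $kn$ against $rn^{3/2}/\sqrt k$ gives $\Psi_0$.

For the lower bound, a sparse set of frequently observed entries forces $k$ row factors to be long and nearly isotropic. Another such set fixes the lengths of many column factors but leaves their directions free. These directions can absorb further observations at no cost in nuclear norm. As a result, every minimiser memorises a $k\times\Theta(n)$ block without learning it.

### 3.2 The risk of optimally tuned SoftImpute

**Theorem 3.3.** *(a) Let $\lambda_*=16\,\sigma^{4/3}N^{1/3}r^{-1/6}$. For every instance, with probability at least $1-4e^{-n/2}$, every $Z\in\mathcal S_{\lambda_*}$ satisfies*
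$$R(Z)\le C\left(\frac{\sigma^2\Psi_1}N\right)^{2/3}+C\min\left\{\sqrt{\frac\Psi N},\ \frac{\Psi\log^3N}N\right\}.$$

*(b) Let $n\ge n_0$, $2\le r\le n^{1/5}$, $0\le\sigma\le1$ and $\Psi\le N\le n^2$. Put*
$$\mathcal E=\frac{r^{2/3}n^{4/3}}N+\frac{\sigma r^{1/2}n^{3/2}}N+\left(\frac{\sigma^2r^{1/2}n^{3/2}}N\right)^{2/3}.\tag{5}$$
*There is an instance such that, with probability at least $1-1/n$,*
$$R(Z)\ge c\max\left\{\frac{\Psi_0}N,\ \frac{\mathcal E}{\log^3n}\right\}\qquad\text{for all }\lambda\ge0\text{ and all }Z\in\mathcal S_\lambda.$$

In the range of part (b), the worst-case risk is thus $\widetilde\Theta(\mathcal E)$. It is attained by a value of $\lambda$ that does not depend on $p$.

**Remarks:** The first term of (5) is the memorisation effect described above. The second arises because fitting noise also creates long row factors. In this way, small noise in one block causes errors of order one in another. The third term is ordinary overfitting of the noisy entries. The exponent $4/3$ persists as long as $\sigma\le(r/n)^{1/6}$.

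### 3.3 Side information restores the exponent 3/2

In IMC we minimise $\|M\|_*+\sum_{i,j}\phi_{ij}((XMY^\top)_{ij})$ over $M\in\mathbb R^{d\times d}$. When the features are community indicators, this is an MC problem of size $d$, and Theorem 3.1 applies. General features behave differently.

**Theorem 3.4.** *Let $d\ge n_0$, $1\le r\le d$ and $N\ge r^{1/2}d^{3/2}$, and take $Y=I_d$. There exist a matrix $X$ with $d$ columns and rows of norm at most one, a matrix $M^*\in[-1,1]^{d\times d}$ of rank at most $r$, and a product distribution $p$ with the following properties. The matrix $G=XM^*$ has entries in $[-1,1]$. Given $N$ noiseless observations, with probability at least $1-1/d$, every minimiser $M$, for every $\lambda\ge0$, satisfies*
$$R(XM)\ge c\,\frac{r^{1/2}d^{3/2}}N.$$

For $\lambda=0$, every minimiser is an empirical risk minimiser in the ball of radius $d\sqrt r$. Hence [5, Theorem 3.1] shows that $\widetilde O(r^{1/2}d^{3/2})$ samples suffice for fixed accuracy, and the exponent $3/2$ is exact. That bound is independent of the number of rows of $X$, which is superpolynomial in $d$ in our construction.

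## 4 Conclusion

For bounded low-rank matrices under arbitrary sampling, nuclear norm minimisation does polynomially better than the capacity of its norm ball suggests. It also does polynomially worse than the reweighted estimators. Its noiseless exponent is $4/3$. Either constant noise or general side information raises the exponent to $3/2$.

# Supplementary Material

## A Proof of Theorems 3.1(a) and 3.3(a)

Theorem 3.1(a) is the case $\sigma=0$ of Theorem 3.3(a). We first control the training error and the total norm. We then bound the complexity of the class described by Lemma 3.2.

**Lemma A.1.** *With probability at least $1-2e^{-n/2}$, every $Z\in\mathcal S_{\lambda_*}$ satisfies*
$$\|Z\|_*\le4n\sqrt r\qquad\text{and}\qquad\frac1N\sum_{i,j}h_{ij}(Z_{ij}-G_{ij})^2\le112\left(\frac{\sigma^2\Psi_1}N\right)^{2/3}.$$

*Proof.* Note that $\|G\|_*\le n\sqrt r$. If $\sigma=0$, the claim follows because $G$ is feasible. Otherwise put $s=(\sigma N/\Psi_1)^{2/3}$ and $\lambda=\lambda_*$. Direct computation gives
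$$\lambda=16\sigma\sqrt{sn},\qquad\frac{\sigma^2N}s=\sigma\sqrt{sn}\cdot n\sqrt r=N\left(\frac{\sigma^2\Psi_1}N\right)^{2/3},\qquad\frac Ns\ge nN^{1/3}.\tag{A.1}$$
Let $\Delta=Z-G$, and let $\Xi=H\circ(\bar Y-G)$ be the matrix of noise sums. The inequality $F(Z)\le F(G)$ reads
$$\tfrac12\sum h_{ij}\Delta_{ij}^2+\lambda\|Z\|_*\le\langle\Xi,\Delta\rangle+\lambda\|G\|_*.\tag{A.2}$$
Condition on the positions. The $\Xi_{ij}$ are then independent and sub-Gaussian with variance proxies $\sigma^2h_{ij}$.

Let $\Xi'$ retain the entries with $h_{ij}\le s$. For unit vectors $x,x'$, the variable $x^\top\Xi'x'$ has variance proxy at most $\sigma^2s$. A union bound over two $1/4$-nets of size at most $9^n$ gives
$$\mathbb P(\|\Xi'\|>\lambda/2)\le81^ne^{-8n}\le e^{-3n}.$$

There are at most $N/s$ other entries, and each satisfies $\mathbb E\exp(\Xi_{ij}^2/(4\sigma^2h_{ij}))\le\sqrt2$. By Markov's inequality, with probability at least $1-e^{-N/(2s)}\ge1-e^{-n/2}$,
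$$\sum_{h_{ij}>s}\Xi_{ij}^2/h_{ij}\le4\sigma^2N/s=\lambda n\sqrt r/4.$$

On these two events, using $\Xi_{ij}\Delta_{ij}\le h_{ij}\Delta_{ij}^2/4+\Xi_{ij}^2/h_{ij}$ when $h_{ij}>s$,
$$\langle\Xi,\Delta\rangle\le\tfrac\lambda2(\|Z\|_*+\|G\|_*)+\tfrac14\sum h_{ij}\Delta_{ij}^2+\tfrac14\lambda n\sqrt r.$$
Thus (A.2) gives $\frac14\sum h_{ij}\Delta_{ij}^2+\frac\lambda2\|Z\|_*\le\frac74\lambda n\sqrt r$. Both claims follow from (A.1). $\square$

Let $\mathcal H(k,a,T)$ consist of the matrices $\Phi(UV^\top)$ such that $\|U\|_{\rm Fr}^2,\|V\|_{\rm Fr}^2\le T$ and each of $U,V$ has at most $k$ rows of squared norm exceeding $a$.

**Lemma A.2.** *For $k\ge1$, any positions $\xi_1,\dots,\xi_N$ and independent random signs $\varepsilon_o$,*
$$\mathbb E\sup_{Z\in\mathcal H(k,a,T)}\sum_o\varepsilon_oZ_{\xi_o}\le C\sqrt{N(kn+aT)}.$$

*Proof.* Put $b=T/n$. Call one of the $2n$ row and column indices *exceptional* if its factor has squared norm above $a$. Give every other index a *level*: the least integer $t\ge0$ such that its squared norm is at most $b2^t$. Then
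$$\sum_i2^{t_i}\le2n+4T/b=6n.$$
In particular $\sum_it_i\le6n$, so at most $2^{2n}\binom{8n}{2n}\le2^{10n}$ labellings occur.

Fix a labelling and consider the corresponding subclass. At most $2kn$ entries have an exceptional index. Since clipped values lie in $[-1,1]$, these entries contribute at most $\sum\sqrt{h_{ij}}\le\sqrt{2knN}$.

For the other entries we remove $\Phi$ by the contraction principle. Let $N_t$ count the observations for which the smaller of the two levels is $t$, and let $m_t$ count the indices of level at least $t$. Split these $N_t$ observations into two groups according to whether the row has level $t$. Within a group, the factors have squared norm at most $b2^t$ on one side and at most $a$ on the other.

Grothendieck's inequality bounds the supremum for a group by
$$2\sqrt{ab2^t}\,\max_{x,x'}\sum_o\varepsilon_ox_{i_o}x'_{j_o},$$
where $\xi_o=(i_o,j_o)$ and the maximum is over at most $2^{m_t}$ sign assignments. Its expectation is at most $C\sqrt{ab2^tm_tN_t}$. Since $\sum_t2^tm_t\le2\sum_i2^{t_i}\le12n$, the Cauchy–Schwarz inequality bounds the sum over $t$ by $C\sqrt{aTN}$.

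Finally, the supremum over each clipped subclass changes by at most $2$ when one sign changes. It is therefore sub-Gaussian about its mean, with variance proxy $N$. Taking the maximum over all labellings adds at most $C\sqrt{nN}$. $\square$

*Proof of Theorem 3.3(a).* Set
$$k=\lceil r^{2/3}n^{1/3}\rceil,\qquad a=2\sqrt{rn/k}+2\sigma\sqrt n,\qquad T=4n\sqrt r.$$
On the event of Lemma A.1, Lemma 3.2 with $|S|=k$ shows that $\Phi(Z)\in\mathcal H(k,a,T)$ for every $Z\in\mathcal S_{\lambda_*}$. We have $kn+aT\le10\Psi$. By Lemma A.2, the worst-case Rademacher complexity of this deterministic class is at most $C\sqrt{\Psi/N}$.

Clipping does not increase the training error bounded in Lemma A.1. Lemma D.1 with $\eta=e^{-n}$ completes the proof, since $n\le\Psi$. $\square$

## B Proof of Theorems 3.1(b) and 3.3(b)

**Preliminary discussion:** Throughout, $n$ is large, $2\le r\le n/\log^4n$ and $\Psi\le N\le n^2$. All $o(\cdot)$ terms are uniform in the other parameters. Let $q$ be the largest power of two with $q\le r/2$, and let $W$ be a $q\times q$ Hadamard matrix. Put
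$$m=\lfloor n/(4q)\rfloor,\qquad n'=mq\in[n/8,n/4].$$
Entries are noiseless unless stated otherwise. Unused rows and columns of $G$ are zero. Any unassigned probability is placed on one entry whose row and column are both unused.

It is convenient to estimate probabilities in the model where the $h_{ij}$ are independent Poisson variables with means $Np_{ij}$. Conditioning on $\sum h_{ij}=N$ recovers our model, and this event has probability at least $1/(e\sqrt N)\ge1/(en)$. We say that an event holds *with high probability* (w.h.p.) if it fails with probability at most $n^{-3}$ in either model. Each construction uses a bounded number of such events, none depending on $\lambda$. Together they hold with probability at least $1-1/n$.

### B.1 Three lemmas on blocks

A *block* is a product of a set of rows and a set of columns. Its *objective* is (3) for the corresponding submatrix. The *cost* of factors $U,V$ for the block is
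$$\tfrac12(\|U\|_{\rm Fr}^2+\|V\|_{\rm Fr}^2)+\sum_{(i,j)\text{ in the block}}\phi_{ij}((UV^\top)_{ij}).$$
By (4), the minimal cost equals the minimal objective. The *excess* of $(U,V)$ is its cost minus this minimum.

We also use the optimality condition $H\circ(\bar Y-A)\in\lambda\,\partial\|A\|_*$ for a minimiser $A$. It implies
$$\|H\circ(\bar Y-A)\|\le\lambda.\tag{B.1}$$
If $A$ has full row rank, it says that $H\circ(\bar Y-A)=\lambda(AA^\top)^{-1/2}A$. Both statements are trivial for $\lambda=0$.

**Lemma B.1.** *Consider a block with no more rows than columns, in which all counts are at least $h_0>0$. Suppose that $\lambda\le h_0\kappa/2$ for some $\kappa>0$. Its objective has a unique minimiser $A$, and factors of excess $\gamma<\infty$ satisfy*
$$\|UU^\top\|_{(j)}\le2\|A\|_{(j)}+j\kappa+3\gamma\qquad\forall j.$$
*If $\gamma=0$ and $K=(AA^\top)^{1/2}$ is invertible, then $UU^\top=K$ and $V=A^\top K^{-1}U$.*

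*Proof.* The objective is strongly convex with modulus $2/\kappa$; for $\lambda=0$ it is finite at only one point. This gives uniqueness.

Let $Z=UV^\top$ and write $Z=(ZZ^\top)^{1/2}Q$, where $Q$ has orthonormal rows. With $D=V-Q^\top U$,
$$\tfrac12\|D\|_{\rm Fr}^2=\tfrac12(\|U\|_{\rm Fr}^2+\|V\|_{\rm Fr}^2)-\|Z\|_*.$$
Hence $\gamma\ge\frac12\|D\|_{\rm Fr}^2+\|Z-A\|_{\rm Fr}^2/\kappa$.

Next, $UU^\top=ZQ^\top-UD^\top Q^\top$. Take the trace against the projection onto $j$ leading eigenvectors of $UU^\top$. Writing $x=\|UU^\top\|_{(j)}$, we obtain
$$x\le\|A\|_{(j)}+\sqrt{j\kappa\gamma}+\sqrt{2x\gamma}\le\|A\|_{(j)}+\frac{j\kappa+\gamma}2+\frac x2+\gamma.$$
This proves the inequality. If $\gamma=0$, then $D=0$, $Z=A$ and $Q=K^{-1}A$, which proves the last claim. $\square$

**Lemma B.2.** *Consider a noiseless block with $q$ rows, true values $G$ and minimiser $A$. Suppose that $|h_{ij}/\bar h-1|\le1/(2\sqrt q)$ throughout the block, and that $\lambda\le\bar h\sqrt q/4$. Then $\|A-G\|\le\sqrt q/2$. If $K=(AA^\top)^{1/2}$ is invertible, the restrictions $A',G'$ to any set of columns satisfy*
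$$\|A'-G'\|\le\tfrac{\sqrt q}2\|K^{-1}\|\|A'\|.$$
*For $\lambda=0$, both conclusions hold as soon as every entry of the block is observed.*

*Proof.* Any matrix $E$ with $q$ rows satisfies
$$\|H\circ E\|\ge\bar h\|E\|-\frac{\bar h}{2\sqrt q}\|E\|_{\rm Fr}\ge\frac{\bar h}2\|E\|.$$
Apply this to (B.1), and to the identity $H\circ(G-A)=\lambda K^{-1}A$ restricted to the given columns. In the last case $A=G$. $\square$

The next block excludes large values of $\lambda$. A *control block of mass $\epsilon$* is an $n'\times n'$ block made of $m^2$ copies of $W$. Each of its entries has probability $\epsilon/n'^2$, and no other entry in its rows or columns has positive probability.

**Lemma B.3.** *Suppose that $\epsilon N\ge nr\log^2n$, and put $\lambda_\epsilon=2\epsilon N/(n'\sqrt q)$. In an instance with a control block of mass $\epsilon$, w.h.p. $R(Z)\ge\epsilon$ for all $\lambda>\lambda_\epsilon$ and $Z\in\mathcal S_\lambda$.*

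*Proof.* Put $\nu=\epsilon N/n'$. On the control block, $H\circ G$ has a mean of norm $\nu/\sqrt q$. After centring, it is a sum of independent matrices of norm at most $2$, with matrix variance at most $\nu$. The matrix Bernstein inequality [14] gives $\|H\circ G\|\le\lambda_\epsilon$ on this block, except with probability $2ne^{-\nu/(4q)}$.

Let $Z_0$ be the restriction of $Z$ to the block. In a balanced factorisation, set the factors of the block's rows and columns to zero. By (4), the nuclear norm falls by at least $\|Z_0\|_*$. The loss terms rise by at most $\langle H\circ G,Z_0\rangle/\lambda\le(\lambda_\epsilon/\lambda)\|Z_0\|_*$. Minimality forces $Z_0=0$. $\square$

### B.2 Memorisation at no cost

Let $\alpha>0$ and let $k$ be a multiple of $q$ such that
$$300\alpha\sqrt q\le k\le600\alpha\sqrt q,\qquad r^{2/3}n^{1/3}\le k\le n',\qquad kn'\le5N.\tag{B.2}$$
Let $\delta\le1/1200$ be a small universal constant, fixed below, and put
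$$\bar h=\frac N{8n'q},\qquad\epsilon=\frac{\delta kn'}N.$$
Choose disjoint row sets $I,P_1,\dots,P_m$ and disjoint column sets $J,L_1,\dots,L_m$, with $|I|=k$, $|P_l|=|L_l|=q$ and $|J|\le n'$. The instance has four parts.

- The *hub* $I\times J$ has mass at most $1/4$. It is specified in B.3 or B.4.
- Each *anchor* $P_l\times L_l$ has true values $W$, and each of its entries has probability $\bar h/N$.
- Each *target* $I\times L_l$ consists of $k/q$ stacked copies of $W$, and each of its entries has probability $\delta/N$.
- A control block of mass $\epsilon$ occupies separate rows and columns.

The total mass is at most $1/4+1/8+2\epsilon<1$.

Call $\lambda$ *admissible* if $\lambda=0$, or if $r\le n^{1/5}$ and $\lambda\le\lambda_\epsilon$. Since $\lambda_\epsilon=2\delta k/\sqrt q$ and $\epsilon\le1/240$, admissible values satisfy
$$\lambda\le\min\{\alpha,\ \bar h\sqrt q/4\}.\tag{B.3}$$

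We need two properties of the sample. First, $\bar h\ge(n/r)^{1/3}\ge\log^{4/3}n$, so w.h.p. every entry of probability $\bar h/N$ is observed. If $r\le n^{1/5}$, then $\bar h/q\ge n^{1/15}$. Chernoff's bound then shows that w.h.p. all these entries satisfy the count condition of Lemma B.2. Thus Lemma B.2, and Lemma B.1 with $\kappa=\sqrt q$, apply for every admissible $\lambda$ to the blocks made of such entries.

Second, let $T_l$ be the $k\times q$ matrix that equals $G$ on the observed entries of the $l$th target and is zero elsewhere. In the Poisson model its entries are independent, and $\|\mathbb ET_l\|\le\delta\sqrt k$. Lemma D.2 gives $\mathbb E\|T_l\|\le C\delta^{1/4}\sqrt k$. Fix $\delta$ small enough. Since $k\ge n^{1/3}$, the concentration part of that lemma gives, w.h.p.,
$$\|T_l\|^2\le k/12000\le\alpha\sqrt q/20\qquad\forall l.\tag{B.4}$$

**Proposition B.4.** *Suppose these events hold and $\lambda$ is admissible. Suppose that for some $0\le\Gamma\le m\sqrt q/2$:*

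*(H1) some factors for the hub have excess at most $\Gamma$ and satisfy $UU^\top\succeq(\alpha/10)I_k$;*

*(H2) all factors for the hub with excess at most $\Gamma$ satisfy $\|UU^\top\|_{(q)}\le10q\alpha$.*

*Then $R(Z)\ge\epsilon/8$ for every $Z\in\mathcal S_\lambda$.*

*Proof.* Let $F_0$ be the sum of the minimal costs of the hub, the anchors and the control block. We first construct a matrix with objective at most $F_0+\Gamma$.

Take hub factors $U_I,V_J$ from (H1) and put $K=U_IU_I^\top$. Let $B_l$ minimise the objective of the $l$th anchor, and let $M_l=(B_l^\top B_l)^{1/2}$. By Lemma B.2, the eigenvalues of $M_l$ lie in $[\sqrt q/2,3\sqrt q/2]$. By (B.4), $T_l^\top K^{-1}T_l\preceq M_l$. Append $q$ zero columns to the hub factors, and define
$$V_{L_l}=\Big[\,T_l^\top K^{-1}U_I\ \ \ (M_l-T_l^\top K^{-1}T_l)^{1/2}\Big],\qquad U_{P_l}=B_lM_l^{-1}V_{L_l},$$
where the second part of $V_{L_l}$ occupies the new columns.

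Then $V_{L_l}V_{L_l}^\top=M_l$ and $U_{P_l}V_{L_l}^\top=B_l$, and both factors have squared Frobenius norm $\|B_l\|_*$. So every anchor has excess zero. The predictions on the $l$th target equal $T_l$, so the targets incur no loss. Use optimal factors on the control block and zero factors elsewhere. By (4), $\min F\le F_0+\Gamma$.

Now let $Z=UV^\top\in\mathcal S_\lambda$ be balanced. The hub, the anchors and the control block have disjoint rows and disjoint columns. Their costs therefore sum to at most $F(Z)$, and their excesses sum to at most $\Gamma$. Hence (H2) applies to $U_I$, and at least $m/2$ anchors have excess at most $\sqrt q$.

For such an anchor, apply Lemma B.1 to the transpose with $j=1$. This gives $\|V_{L_l}\|^2\le7\sqrt q$. Since $V_{L_l}$ has rank at most $q$,
$$\|U_IV_{L_l}^\top\|_{\rm Fr}^2\le\|V_{L_l}\|^2\,\|U_IU_I^\top\|_{(q)}\le70q^{3/2}\alpha\le kq/4.$$
The true target has squared Frobenius norm $kq$, and clipping does not increase absolute values. The total squared error on this target is therefore at least $kq/4$. Consequently
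$$R(Z)\ge\frac m2\cdot\frac{kq}4\cdot\frac\delta N=\frac\epsilon8.\qquad\square$$

If $r\le n^{1/5}$, then (B.2) gives $\epsilon N\ge\delta\Psi_0/8\ge nr\log^2n$. In that case Lemma B.3 handles every inadmissible $\lambda$. It remains to construct hubs.

### B.3 A noiseless hub

Put
$$t=\lfloor(m/300)^{1/3}\rfloor,\qquad g=300t,\qquad w=t^2,\qquad k=gq,\qquad\alpha=t\sqrt q.$$
For large $n$ we have $g\le w/2$, and (B.2) holds. Split $I$ into groups $I_1,\dots,I_g$ of size $q$. Let $J$ consist of groups $J_{a,e}$ of size $q$, for $1\le a\le g$ and $1\le e\le w$, and write $J_a=\bigcup_eJ_{a,e}$.

Give $I_b$ the *position* $b$. Give position $0$ to the row groups of the anchors and of the control block. On a row group of position $b$, define $G$ to be
$$\frac{e-b}w\,W\quad\text{on }J_{a,e},\qquad W\quad\text{on every other column group in use}.$$
Up to zero padding, $G$ is the Kronecker product of $W$ with a matrix whose columns are affine functions of $b$. Hence $\operatorname{rank}G\le2q\le r$, and all entries lie in $[-1,1]$.

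Within the hub, give probability $\bar h/N$ to each entry of the blocks $I_a\times J_a$, and of the blocks $I_b\times J_{a,b}$ for $a\ne b$. We call the latter *separators*; $G$ vanishes on them. There are at most $2mq^2$ such entries in total, so the hub has mass at most $1/4$.

We verify (H1) and (H2) with $\Gamma=0$. Since $w/24\le\sum_{e\le w}(e-a)^2/w^2\le w$, the singular values of $G$ on $I_a\times J_a$ lie in $[\alpha/5,\alpha]$. Let $A_a$ minimise the objective of this block. By Lemma B.2, the eigenvalues of $K_a=(A_aA_a^\top)^{1/2}$ lie in $[\alpha/10,2\alpha]$.

Place balanced factorisations of the $A_a$ in mutually orthogonal subspaces. All separators are then fitted exactly. The cost of the hub equals the sum of the minimal costs of the blocks $I_a\times J_a$, which is also a lower bound on that cost. These factors have excess zero and $UU^\top=\bigoplus_aK_a$, which proves (H1).

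Conversely, hub factors of excess zero have excess zero on each $I_a\times J_a$ and fit all separators exactly. By Lemma B.1,
$$U_{I_a}U_{I_a}^\top=K_a,\qquad V_{J_a}=A_a^\top K_a^{-1}U_{I_a}.$$
Fix $b\ne a$, and let $A',G'$ be the restrictions of $A_a,G$ to $I_a\times J_{a,b}$. Lemma B.2 gives $\|A'-G'\|\le(5/t)\|A'\|\le\|A'\|/3$, and hence $\|A'-G'\|\le\|G'\|/2$. As $G'$ is a nonzero multiple of an orthogonal matrix, $A'$ is invertible. The separator equation
$$0=U_{I_b}V_{J_{a,b}}^\top=U_{I_b}U_{I_a}^\top K_a^{-1}A'$$
now forces $U_{I_b}U_{I_a}^\top=0$. Thus $UU^\top=\bigoplus_aK_a$, which proves (H2).

By Proposition B.4, $R(Z)\ge\epsilon/8\ge c\Psi_0/N$ for every admissible $\lambda$. Taking $\lambda=0$ **proves Theorem 3.1(b)**. If $r\le n^{1/5}$, the same bound holds for all $\lambda\ge0$.

### B.4 A hub made of noise

Assume that $r\le n^{1/5}$ and $\sigma\Psi_1/\log^3n\ge\Psi_0$. Put
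$$\mu=\log^2n,\qquad\sigma'=\sigma/\mu,\qquad\alpha=\sigma'\sqrt{n'/\mu}=\frac{\sigma\sqrt{n'}}{\log^3n}.$$
Then $\alpha\sqrt q\ge r^{2/3}n^{1/3}/6$, so we can choose a multiple $k$ of $q$ between $300\alpha\sqrt q$ and $600\alpha\sqrt q$. Take $|J|=n'$. Let $G$ vanish on the columns in $J$ and consist of copies of $W$ on the remaining rows and columns in use. Its rank is $q$.

Each hub entry has probability $\mu/N$ and noise uniform on $\{\pm\sigma'\}$. The mass of the hub is $O(\sigma\Psi_1/(N\log n))=o(1)$. Also $k\le600\sqrt{qn'}=o(n')$, so (B.2) holds.

W.h.p. all hub counts lie in $[\mu/2,2\mu]$. Condition on this event, which preserves independence in the Poisson model. Let $\Xi=H\circ\bar Y$ on the hub, and for $0\le\beta\le5$ define
$$(Z_\beta)_{ij}=\frac{\Xi_{ij}}{h_{ij}+\beta},\qquad\kappa_\beta^2=n'\,\mathbb E(Z_\beta)_{ij}^2\in[\alpha^2/18,\ 2\alpha^2].$$
The entries of $Z_\beta$ are i.i.d. and symmetric. Their sub-Gaussian norm is comparable to their standard deviation. By Lemma D.3, w.h.p. the singular values of $Z_\beta$ lie in
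$$\kappa_\beta\big[1-C\sqrt{k/n'},\ 1+C\sqrt{k/n'}\big]\subset[\alpha/5,2\alpha]\tag{B.5}$$
for all $\beta$ in a grid of mesh $1/n$. Moving to the nearest grid point multiplies $\kappa_\beta$ and each entry by $1+O(1/n)$. This changes $Z_\beta$ by $O(\alpha\sqrt k/n)$ in Frobenius norm, so (B.5) holds for all $\beta\in[0,5]$ after enlarging $C$.

Let $\lambda$ be admissible, and let $A$ minimise the hub objective. By (B.3) and continuity, $\lambda=\beta\kappa_\beta$ for some $\beta\in[0,5]$. If $\beta=0$, then $A=Z_0$. Otherwise, $\lambda$ times the hub objective is $(\mu/2)$-strongly convex. If $Q$ is the polar factor of $Z_\beta$, a subgradient at $Z_\beta$ is
$$H\circ Z_\beta-\Xi+\lambda Q=\beta(\kappa_\beta Q-Z_\beta).$$
By (B.5), its Frobenius norm is at most $C\alpha k/\sqrt{n'}\le C\alpha\sqrt q$. In both cases,
$$\|A-Z_\beta\|_{\rm Fr}\le C\alpha\sqrt q/\mu=o(\alpha\sqrt q).\tag{B.6}$$

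Take $\Gamma=q\alpha$. This is at most $m\sqrt q/2$, because $\alpha\le\sqrt n$ and $q\le n^{1/5}$. By (B.5), (B.6) and Mirsky's inequality, at most $q$ singular values of $A$ are below $\alpha/10$. Start from a balanced factorisation of $A$, so that $UU^\top=K:=(AA^\top)^{1/2}$. Append the columns of $((\alpha/10)I_k-K)_+^{1/2}$ to $U$, and zero columns to $V$. The excess is at most $q\alpha/20$, which proves (H1).

Also, (B.5) and (B.6) give $\|A\|_{(q)}\le3q\alpha$. Lemma B.1 with $h_0=\mu/2$, $\kappa=\alpha$ and $j=q$ then gives (H2).

Proposition B.4 and Lemma B.3 now yield, for all $\lambda\ge0$ and $Z\in\mathcal S_\lambda$,
$$R(Z)\ge\frac\epsilon8\ge\frac{c\,\sigma\Psi_1}{N\log^3n}.$$

### B.5 Overfitting the noisy entries

Let $s=(\sigma N/\Psi_1)^{2/3}$ as in (A.1). Assume that $r\le n^{1/5}$, $s\ge1$ and $\sigma^2/s\ge\Psi_0/N$.

This instance has two parts. One is a control block of mass $\epsilon=c_0\sigma^2/s$, outside which $G=0$. The other is a block with $k=\lfloor N/(4sn)\rfloor$ rows and $n'$ columns. Each of its entries has probability $s/N$ and noise uniform on $\{\pm\sigma\}$. We have $k\le n/4$, and $N/(sn)\ge N^{1/3}$ by (A.1). So the mass of this block lies between a positive constant and $1/16$.

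By (A.1), a small enough universal $c_0$ ensures $\lambda_\epsilon\le\sigma\sqrt{sn'}/120$. Lemma B.3 covers $\lambda>\lambda_\epsilon$, so let $\lambda\le\lambda_\epsilon$.

Call an entry of the noisy block *good* if $s/2\le h_{ij}\le16s$ and its noise sum satisfies $|\Xi_{ij}|\ge\sigma\sqrt{h_{ij}}/2$. By the Paley–Zygmund and Markov inequalities, this has probability at least $\frac1{16}\cdot\frac3{16}$. Thus w.h.p. at least $kn'/200$ entries are good. Each of them has $|\Xi_{ij}|\ge\sigma\sqrt s/3$.

For $Z\in\mathcal S_\lambda$, (B.1) gives $\|\Xi-H\circ Z\|_{\rm Fr}^2\le k\lambda^2$ on the block. Hence at most $kn'/400$ entries have $|\Xi_{ij}-h_{ij}Z_{ij}|\ge\sigma\sqrt s/6$. Every remaining good entry satisfies $|\Phi(Z_{ij})|\ge\sigma/(96\sqrt s)$. Therefore, for all $\lambda\ge0$,
$$R(Z)\ge c\,\sigma^2/s=c\left(\sigma^2\Psi_1/N\right)^{2/3}.$$

*Proof of Theorem 3.3(b).* Consider $\Psi_0/N$ and $\sigma\Psi_1/(N\log^3n)$, together with $(\sigma^2\Psi_1/N)^{2/3}$ if $\sigma N\ge\Psi_1$. Use the instance of B.3, B.4 or B.5 according to which of these is largest. If $\sigma N<\Psi_1$, the third term of (5) is at most the second. In every case, the largest quantity is therefore at least $\max\{\Psi_0/N,\ \mathcal E/(3\log^3n)\}$. $\square$

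## C Proof of Theorem 3.4

Put $q=\min\{r,\lfloor d/4\rfloor\}$, $m=\lfloor d/(2q)\rfloor\ge2$ and $k=\lfloor\sqrt{qd}\rfloor$. Then $k+mq\le d$.

*The labels.* For a uniformly random $\Sigma\in\{\pm1\}^{q\times d}$, the contraction principle gives
$$\mathbb E\sup_{\|B\|_*\le\tau}\langle\Sigma,\Phi(B)\rangle\le\tau\,\mathbb E\|\Sigma\|\le C\tau\sqrt d.$$
For a small universal $c_1$, we can therefore fix $\Sigma$ such that
$$\langle\Sigma,\Phi(B)\rangle\le qd/2\qquad\text{whenever }\|B\|_*\le c_1q\sqrt d.\tag{C.1}$$

*The instance.* Choose disjoint sets $E_1,\dots,E_q$ of $m$ coordinates each, avoiding the first $k$ coordinates. The matrix $X$ has a zero row and the rows
$$x_{z,a}=\frac z{\sqrt2}+\frac1m\mathbf 1_{E_a},\qquad z\in\{\pm k^{-1/2}\}^k,\quad a\le q,$$
where $z$ occupies the first $k$ coordinates. Their squared norms are $1/2+1/m\le1$.

Let the rows of $M^*$ indexed by $E_a$ equal the $a$th row of $\Sigma$, and let its other rows vanish. Then $G_{(z,a),j}=\Sigma_{aj}$. Columns are sampled uniformly. Independently, the row is a uniformly chosen nonzero row with probability $\epsilon=\delta kd/(2N)$, and is the zero row otherwise. Here $\delta$ is a small universal constant.

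*A cheap interpolant.* By Chernoff's bound and Lemma D.3, the following holds with probability at least $1-Cde^{-ck}\ge1-1/d$. Each column has at most $\delta k$ observations in nonzero rows, and the vectors $z$ of these observations have smallest singular value at least $1/2$.

The labels of each column can then be interpolated using only the first $k$ coordinates, by a vector of squared norm at most $8\delta k$. This gives an interpolant of rank at most $k$ and nuclear norm at most $k\sqrt{8\delta d}\le\sqrt{8\delta}\,d\sqrt q$. Every minimiser $M$, for every $\lambda\ge0$, obeys the same norm bound.

*The error.* Let $B\in\mathbb R^{q\times d}$ have rows $\frac1m\mathbf 1_{E_a}^\top M$. Since $m\ge d/(4q)$,
$$\|B\|_*\le\|M\|_*/\sqrt m\le2\sqrt{8\delta}\,q\sqrt d\le c_1q\sqrt d$$
for small enough $\delta$. The prediction at $((z,a),j)$ is $B_{aj}$ plus an odd function of $z$. For at least half of the vectors $z$, this odd term has a nonpositive product with $\Sigma_{aj}$. The absolute error after clipping is then at least $1-\Sigma_{aj}\Phi(B_{aj})\ge0$.

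By (C.1), the mean absolute error on the nonzero rows is at least $1/4$. Hence $R(XM)\ge\epsilon/16\ge c\,r^{1/2}d^{3/2}/N$. $\square$

## D Low-level lemmas

All statements in this section are known.

**Lemma D.1.** *Let $\mathcal H=-\mathcal H$ be a class of matrices with entries in $[-1,1]$, and let*
$$\mathfrak R=\sup_{\xi_1,\dots,\xi_N}\frac1N\mathbb E\sup_{Z\in\mathcal H}\sum_o\varepsilon_oZ_{\xi_o},\qquad\widehat R(Z)=\frac1N\sum_o(Z_{\xi_o}-G_{\xi_o})^2.$$
*With probability at least $1-2\eta$, every $Z\in\mathcal H$ satisfies both*
$$R(Z)\le\widehat R(Z)+C\mathfrak R+C\sqrt{\frac{\log(1/\eta)}N},\qquad R(Z)\le2\widehat R(Z)+C\mathfrak R^2\log^3N+C\frac{\log(1/\eta)}N.$$

The first inequality is the standard Rademacher bound. The second is [12, Theorem 1] for the square loss, combined with the AM–GM inequality.

**Lemma D.2** ([13]; [15, Theorem 6.10])**.** *If $A$ has independent centred entries, then*
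$$\mathbb E\|A\|\le C\Big[\max_i\Big(\sum_j\mathbb EA_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EA_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb EA_{ij}^4\Big)^{1/4}\Big].$$
*If $A$ has independent entries in $[-1,1]$, then $\mathbb P(\|A\|>\mathbb E\|A\|+u)\le e^{-cu^2}$ for all $u>0$.*

**Lemma D.3** ([14, Theorem 4.6.1])**.** *Let $A$ be an $a\times b$ matrix, $a\ge b$, with independent centred entries of variance one and sub-Gaussian norm at most $L$. With probability at least $1-2e^{-u^2}$, all its singular values are within $CL^2(\sqrt b+u)$ of $\sqrt a$.*

## E Open directions

- Our noiseless lower bound uses rank two to make the hub factors orthogonal. Does some rule for selecting a minimiser beat $n^{4/3}$ in rank one?
- Can Theorem 3.3(b) be extended to $r>n^{1/5}$? The main obstacle in our proof is the fluctuation of the counts in Lemma B.2.
- Can the logarithmic gap between the two parts of Theorem 3.3 be closed?
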